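# Worst-case tightness of quadratic convex reformulation for fixed-charge quadratic programming with linear on–off constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic convex reformulation of Wu, Li and Jiang gives a semidefinite lower bound for strictly convex quadratic programs with linear on–off constraints. We ask how far this bound can be from the optimum, and which feature of the constraint matrix decides. We treat problems with nonnegative fixed charges whose side constraints involve only the continuous variables, and we measure costs from the unconstrained minimum. Fix the Hessian and the constraint normals, and let $\Gamma$ be the worst ratio of optimum to bound over all other data, with repeated normals allowed. In every case we determine $\Gamma$ to within 6.1% from one parameter $K\ge1$, which measures how obtuse the normals are. In particular, $\frac23K+\frac12\le\Gamma\le\frac1{\sqrt2}K+1$, and both slopes are best possible. If the normals are pairwise acute, then $\Gamma$ equals a constant $\approx1.5406$, whatever the dimensions and the conditioning. A rounding algorithm achieves the upper bound. For identity Hessian, no side constraints and $\delta n$ Gaussian normals in $\mathbb R^n$, with high probability $\Gamma$ is of order $1/(2-\delta)$ if $\delta<2$ and infinite if $\delta>2$.

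*Keywords:* Integer programming; Quadratic convex reformulation; On–off constraint; Integrality gap; Semidefinite program

## 1. Introduction

We consider the mixed-integer quadratic programming (MIQP) problem

$$
\begin{aligned}
(\mathrm P)\quad\min_{x,y}\ & f(x,y)\triangleq x^TQx+c^Tx+h^Ty\\
\text{s.t. }& a_i-b_iy_i\le A_ix,\quad i=1,\dots,m, &&(1)\\
& Bx+Dy\le d, &&(2)\\
& y\in\{0,1\}^m,\ x\in\mathbb R^n, &&(3)
\end{aligned}
$$

where $Q$ is positive definite, the rows $A_i$ of $A$ are nonzero, and $b\ge0$. We assume that (P) is feasible. Constraint (1) requires $A_ix\ge a_i$ unless the charge $h_i$ is paid. We call (P) a *fixed-charge problem* if $h\ge0$ and $D=0$.

The continuous relaxation of (P) is weak when $b$ is large. Stronger reformulations were given by Zheng, Sun, Li, and Cui (2012) and Hsia, Wu, and Li (2014). Wu, Li, and Jiang (2019) then extended quadratic convex reformulation (QCR) to (P), using the auxiliary variables $z_i=\max\{A_ix-a_i,0\}$. The best bound $\mathrm v^*$ in their family is the value of a semidefinite program (SDP), and it is at least as large as both earlier bounds.

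These results compare relaxations with one another. The purpose of this paper is to compare $\mathrm v^*$ with the optimum. Let $f_0=\min_x(x^TQx+c^Tx)$. We ask: *for given $Q$, $A$ and $B$, how large can $(\mathrm v(\mathrm P)-f_0)/(\mathrm v^*-f_0)$ be on fixed-charge problems?* The worst case is taken over $a,b,c,d,h$, and a row of $A$ may serve in several on–off constraints. We denote it by $\Gamma$.

We first introduce a parameter $K=K(Q,A,B)$ and two explicit functions $\rho_L$ and $\rho_U$. For every triple $(Q,A,B)$ we prove

$$
\tfrac23K+\tfrac12\le\rho_L(K)\le\Gamma\le\rho_U(K)\le\tfrac1{\sqrt2}K+1,\qquad \rho_U(K)\le1.061\,\rho_L(K).
$$

No estimate that depends on $K$ alone can improve the exact factor $\sqrt{9/8}$ behind the number $1.061$. For the reformulation of Hsia et al. (2014), the corresponding ratio is at least $K^2/2$.

Next, we show that $K=1$ exactly when $AQ^{-1}A^T\ge0$ and $AQ^{-1}B^T\le0$ entrywise. In this case $\Gamma=\rho_U(1)\approx1.5406$. The class is NP-hard and contains all covering constraints with a diagonal $Q$. The guarantee holds even if the normals are linearly dependent and outnumber the variables by any factor. It relies on the constraints being one-sided: a single step can gain slack in all of them at once.

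We also study Gaussian normals, with $Q=I$ and no side constraints. The ratio stays bounded when $m$ passes $n$, and it diverges only as $m$ approaches $2n$.

The closest work is that of Cepeda, Gómez, and Han (2024), who derive an SDP relaxation of the support vector machine with 0–1 loss and evaluate it numerically. Our Proposition 1 is a version of their primal SDP for the QCR family; see also Dong, Chen, and Linderoth (2015). Approximation guarantees are known for the perspective relaxation of a separable quadratic constraint with indicators (Gómez & Xie, 2022). Xie and Ahmed (2020) obtain bicriteria guarantees for chance-constrained covering problems by scaling a relaxed solution. We have not found a published bound on $\Gamma$.

We borrow two ideas. Drawing a rounding threshold uniformly from an interval is a device from prize-collecting problems (Goemans, 2009). The use of signs in Proposition 2(c) resembles sign-pattern arguments for SDP exactness (Kim & Kojima, 2003).

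Section 2 recalls the reformulations, and Section 3 rewrites $\mathrm v^*$ in terms of a mean and a covariance. Section 4 introduces $K$. Section 5 proves the main theorem and its sharpness. Section 6 treats random constraints, and Section 7 concludes.

*Notation:* We write $\mathrm v(\cdot)$ for an optimal value, $e$ for the all-one vector, and $[s]^+=\max\{s,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We set

$$
s_i=A_ix-a_i,\qquad r_i(x)=[a_i-A_ix]^+,\qquad \sigma_i=\sigma_i(\Sigma)=(A_i\Sigma A_i^T)^{1/2}\quad(\Sigma\succeq0).
$$

The set $R$ consists of all $(x,y)$ that satisfy (1), (2) and $0\le y\le e$. On $R$ we have $r_i(x)\le b_iy_i$, and we use the convention $0/0=0$.

## 2. Related reformulations

After collecting terms, the reformulation of Wu et al. (2019) reads

$$
\begin{aligned}
(\mathrm P_q(u,v,w))\quad\min_{x,y,z}\ & f(x,y)+\sum_{i=1}^m q_i\\
\text{s.t. }& s_i\le z_i\le s_i+b_iy_i,\quad z_i\ge0,\quad i=1,\dots,m,\\
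&(2),(3),
\end{aligned}
$$

where $u\ge0$ and

$$
q_i=u_iz_i(z_i-s_i)+w_i(1-y_i)(z_i-s_i)-v_iy_i(1-y_i).\tag{4}
$$

The bound $\mathrm v^*$ is the supremum of the values of the continuous relaxations, over all $(u,v,w)$ for which the objective is convex. As Wu et al. (2019) show, the reformulation of Hsia et al. (2014) reduces to the subfamily

$$
(u_i,v_i,w_i)=(2\theta_i,\ a_i^2\theta_i,\ 2a_i\theta_i).\tag{5}
$$

Zheng et al. (2012) use a conic reformulation with a parameter in

$$
\Theta=\{\theta\ge0\mid A^T\mathrm{Diag}(\theta)A\preceq Q\}.
$$

Once its auxiliary variables are eliminated, its relaxation minimizes over $R$ the function

$$
f(x,y)+\sum_i\theta_i(1-y_i)\,r_i(x)^2/y_i.\tag{6}
$$

The function (4) depends on $x$ only through $s_i$. Hence $\mathrm v(\mathrm P)-f_0$ and $\mathrm v^*-f_0$ are unchanged by the substitution $x=-\frac12Q^{-1}c+Q^{-1/2}x'$. **In all proofs we therefore take $Q=I$, $c=0$ and $f_0=0$.**

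## 3. Mean–covariance form of the bound

Consider the problem

$$
\begin{aligned}
(\mathrm{MC})\quad\min_{\mu,y,\Sigma}\ & f(\mu,y)+\mathrm{tr}(Q\Sigma)\\
\text{s.t. }&(1-y_i)\,r_i(\mu)^2\le y_i\,\sigma_i(\Sigma)^2,\quad i=1,\dots,m,&&(7)\\
&(\mu,y)\in R,\quad\Sigma\succeq0.
\end{aligned}
$$

Constraint (7) is Cantelli's inequality for a random point with mean $\mu$ and covariance $\Sigma$ that violates $A_ix\ge a_i$ with probability $y_i$. With $X=\Sigma+\mu\mu^T$, it becomes the convex constraint

$$
A_iXA_i^T-2a_iA_i\mu+a_i^2\ge([A_i\mu-a_i]^+)^2+r_i(\mu)^2/y_i,
$$

so (MC) can be solved as an SDP.

**Proposition 1.** *For arbitrary $h$ and $D$, problem (MC) attains its minimum, and $\mathrm v^*=\mathrm v(\mathrm{MC})$.*

**Proof.** The quadratic part of $f+\sum_iq_i$ at a direction $(\xi,\dot y,\dot z)$ is

$$
\|\xi\|^2+\sum_i\big[u_i\dot z_i\dot r_i-w_i\dot y_i\dot r_i+v_i\dot y_i^2\big],\qquad \dot r_i\triangleq\dot z_i-A_i\xi.\tag{8}
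$$

*We first show $\mathrm v^*\le\mathrm v(\mathrm{MC})$.* Suppose that (8) is nonnegative, so that $v\ge0$. For any $k\in\mathbb R^m$, put $\dot z=0$ and $\dot y_i=-k_iA_i\xi$. Summing over a decomposition of $\Sigma$ into matrices $\xi\xi^T$ gives

$$
\sum_i(w_ik_i-v_ik_i^2)\,\sigma_i^2\le\mathrm{tr}\,\Sigma.\tag{9}
$$

Let $(\mu,y,\Sigma)$ be feasible for (MC). The point $x=\mu$, $z_i=[s_i]^+$ is feasible with this $y$ for the relaxation of $(\mathrm P_q(u,v,w))$. At this point,

$$
q_i=w_i(1-y_i)r_i-v_iy_i(1-y_i).
$$

If $\sigma_i>0$, take $k_i=(1-y_i)r_i/\sigma_i^2$. Then (7) gives $q_i\le(w_ik_i-v_ik_i^2)\sigma_i^2$. If $\sigma_i=0$, then $(1-y_i)r_i=0$, and the same inequality holds with $k_i=0$. By (9), $\sum_iq_i\le\mathrm{tr}\,\Sigma$, as required.

*We now show the reverse inequality.* Let $\Pi$ be the convex set of all $(v,w)\ge0$ for which some $\theta\in\Theta$ satisfies $w_i^2\le4\theta_iv_i$ for all $i$. With $u=2\theta$, the form (8) equals

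$$
\Big(\|\xi\|^2-\sum_i\theta_i(A_i\xi)^2\Big)+\sum_i\theta_i\dot z_i^2+\sum_i\big(\theta_i\dot r_i^2-w_i\dot y_i\dot r_i+v_i\dot y_i^2\big)\ge0,
$$

so the objective is convex. Each $q_i$ is nondecreasing in $z_i\ge[s_i]^+$. Minimizing over $z$ therefore leaves

$$
L(x,y;v,w)=f(x,y)+\sum_i(1-y_i)\big(w_ir_i(x)-v_iy_i\big).
$$

This function is convex and continuous on $R$, and affine in $(v,w)$.

For fixed $\theta$, the maximum of $L$ over $(v,w)$ is (6). It is attained at $w_i=2\theta_ir_i/y_i$ and $v_i=\theta_ir_i^2/y_i^2$. By SDP duality,

$$
\Psi(x,y)\triangleq\sup_\Pi L=f(x,y)+\min\{\mathrm{tr}\,\Sigma\mid\Sigma\succeq0,\ \sigma_i^2\ge(1-y_i)r_i^2/y_i\ \ \forall i\}.
$$

Duality applies because the last problem is strictly feasible, and its minimum is attained by compactness. The function $\Psi\ge f$ is lower semicontinuous, so its level sets in $R$ are compact. Hence it attains its minimum, which is $\mathrm v(\mathrm{MC})$.

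Let $\gamma<\mathrm v(\mathrm{MC})$. The closed sets $\{(x,y)\in R\mid L(x,y;\pi)\le\gamma\}$, $\pi\in\Pi$, have empty intersection, and the set for $\pi=0$ is compact. So there are finitely many $\pi_j$ with $\max_jL(\cdot\,;\pi_j)>\gamma$ on $R$. By the theorem of the alternative for convex inequalities (Rockafellar, 1970, Theorem 21.1), some convex combination $\pi$ of the $\pi_j$ has $L(\cdot\,;\pi)\ge\gamma$ on $R$. Thus $\mathrm v^*\ge\gamma$. □

The function (6) lies between $L$ and $\Psi$. So the best bound of Zheng et al. (2012) also equals $\mathrm v^*$, and all our results on $\mathrm v^*$ apply to it. For semi-continuous variables, the analogous equality is due to Wu, Sun, Li, and Zheng (2015).

## 4. Angles between the constraints

Fix a triple $(Q,A,B)$, where $B$ may be absent. An *instance over $(Q,A,B)$* is a feasible fixed-charge problem with these matrices $Q$ and $B$, in which the normal of every on–off constraint is a row of $A$. A row may be used any number of times. Let $\Gamma=\Gamma(Q,A,B)$ be the least constant such that

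$$
\mathrm v(\mathrm P)-f_0\le\Gamma\,(\mathrm v^*-f_0)
$$

for all such instances. We put $\Gamma=\infty$ if there is no such constant.

Problem (MC) buys a standard deviation $\sigma_i$ in every constraint at the price $\mathrm{tr}(Q\Sigma)$. Our parameter measures the price of obtaining the same amounts as deterministic slack:

$$
K\triangleq\sup_{\Sigma\succeq0,\ \mathrm{tr}(Q\Sigma)=1}\ \min\big\{(\nu^TQ\nu)^{1/2}\ \big|\ A\nu\ge\sigma(\Sigma),\ B\nu\le0\big\},\tag{10}
$$

with $\min\emptyset=\infty$. We call the triple *acute* if $AQ^{-1}A^T\ge0$ and $AQ^{-1}B^T\le0$ entrywise.

**Proposition 2.** *Normalize $Q=I$. Then the following statements hold.*

*(a) $K\ge1$, and $K<\infty$ if and only if some $\nu$ satisfies $A\nu>0$ and $B\nu\le0$.*

*(b) $K$ is the supremum of $\lambda^T\sigma(\Sigma)/\|A^T\lambda-B^T\eta\|$ over all $\lambda,\eta\ge0$ and $\Sigma\succeq0$ with $\mathrm{tr}\,\Sigma=1$ and $\lambda^T\sigma(\Sigma)>0$. A zero denominator gives the value $\infty$.*

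*(c) $K=1$ if and only if the triple is acute.*

*(d) If $B$ is absent, then $K\le\|A\|/\min\{\|A^T\lambda\|\mid\lambda\ge0,\ \|\lambda\|=1\}$.*

**Proof.** (a) The matrix $\Sigma=A_1^TA_1/\|A_1\|^2$ has $\sigma_1=\|A_1\|$, which forces $\|\nu\|\ge1$. If $A\nu>0$ and $B\nu\le0$, one multiple of $\nu$ is feasible in (10) for all $\Sigma$. For the converse, take $\Sigma=I/n$.

(b) A feasible $\nu$ in (10) satisfies $\lambda^T\sigma\le(A^T\lambda-B^T\eta)^T\nu$. So each ratio is at most $K$.

Now let $0<K'<K$. For some $\Sigma$, the compact convex set $\{(A\nu-\sigma,-B\nu)\mid\|\nu\|\le K'\}$ misses the nonnegative orthant. Strict separation gives $\lambda,\eta\ge0$ with $K'\|A^T\lambda-B^T\eta\|<\lambda^T\sigma$.

(c) Choose unit vectors $p_i$ with $\sigma_i=p_i^T\Sigma^{1/2}A_i^T$. The Cauchy–Schwarz inequality for the Frobenius product gives

$$
\lambda^T\sigma=\Big\langle\Sigma^{1/2},\sum_i\lambda_ip_iA_i\Big\rangle\le\Big(\sum_{i,j}\lambda_i\lambda_j|A_iA_j^T|\Big)^{1/2}.\tag{11}
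$$

For an acute triple, the right side equals $\|A^T\lambda\|$, which is at most $\|A^T\lambda-B^T\eta\|$. Hence $K=1$.

Conversely, suppose that $A_1A_2^T<0$. Take $\xi=(A_1-A_2)^T$, $\Sigma=\xi\xi^T/\|\xi\|^2$, $\lambda=(1,1,0,\dots,0)^T$ and $\eta=0$. Then (b) gives

$$
K\ge\|A_1-A_2\|/\|A_1+A_2\|>1.\tag{12}
$$

If instead $A_1B_1^T>0$, the matrix $\Sigma$ from (a) gives $K\ge\|A_1\|/\|A_1-\varepsilon B_1\|>1$ for small $\varepsilon>0$.

(d) Use (b) together with $\|\sigma\|^2=\mathrm{tr}(A\Sigma A^T)\le\|A\|^2$. □

**Example 1.** Let $Q=I$, let $B$ be absent, and let $A$ consist of two unit normals at angle $\varphi<\pi$. Then (11) and (12) give $K=\max\{1,\tan(\varphi/2)\}$. Nearly parallel normals are harmless, while nearly opposite normals make $K$ large.

**Example 2.** A triple with $A\ge0$, $B\le0$ and $Q^{-1}\ge0$ entrywise is acute. This class is NP-hard. Given a graph on $n$ vertices, minimize $\|x\|^2+\frac34e^Ty$ subject to $x_k\ge1-y_k$ for each vertex $k$ and $x_k+x_l\ge1$ for each edge $kl$.

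The vertices with $x_k<\frac12$ form a stable set and cost at least $\frac34$ each. Every other vertex costs at least $1$. Hence the optimum is $n-\iota/4$, where $\iota$ is the stability number. It is attained by taking $x_k=0$ on a maximum stable set and $x_k=1$ elsewhere.

Under the Unique Games Conjecture, it is NP-hard to distinguish $\iota\ge(\frac12-\varepsilon)n$ from $\iota\le\varepsilon n$ (Khot & Regev, 2008). Under that conjecture, approximating acute instances within any constant below $8/7$ is therefore NP-hard.

## 5. Tightness of the reformulation

For $0\le\alpha<1$ let $\beta(\alpha)=\sqrt{\alpha/(1-\alpha)}$. For $0<t<1$ define

$$
J_1(t)=\int_0^t\beta(\alpha)\,d\alpha=\arcsin\sqrt t-\sqrt{t(1-t)},\qquad
J_2(t)=\int_0^t\beta(\alpha)^2\,d\alpha=-\ln(1-t)-t,
$$

$$
\Phi_U(t)=J_2(t)+\frac{J_1(t)^2}{1-t},\qquad\Phi_L(t)=\frac{J_1(t)^2}{t(1-t)}.
$$

Both $\Phi_U$ and $\Phi_L$ increase continuously from $0$ to $\infty$. For $K>0$, let $t_U(K)$ and $t_L(K)$ solve $K^2\Phi_U(t)=1$ and $K^2\Phi_L(t)=1$, respectively. Put

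$$
\rho_U(K)=1/t_U(K),\qquad\rho_L(K)=1/t_L(K),\qquad\rho_U(\infty)=\rho_L(\infty)=\infty.
$$

Numerically, $t_U(1)\approx0.6491$ and $\rho_U(1)\approx1.5406$.

**Proposition 3.** *For $1\le K<\infty$,*

$$
\tfrac23K+\tfrac12\le\rho_L(K)\le\rho_U(K)\le\tfrac1{\sqrt2}K+1,\qquad\rho_U(K)\le\sqrt{9/8}\;\rho_L(K).
$$

*As $K\to\infty$, $\rho_L(K)\sim\frac23K$ and $\rho_U(K)\sim\frac1{\sqrt2}K$.*

**Proof.** We have $J_1^2\le tJ_2$, $J_1\ge\frac23t^{3/2}$ and $J_2\le t^2/(2(1-t))$. Therefore

$$
\frac{4t^2}{9(1-t)}\le\Phi_L\le\Phi_U\le\frac{J_2}{1-t}\le\frac{t^2}{2(1-t)^2}.
$$

This gives $\rho_L(\rho_L-1)\ge\frac49K^2$, $\rho_L\le\rho_U$ and $(\rho_U-1)^2\le\frac12K^2$, which proves the first chain. The asymptotics follow from $J_1\sim\frac23t^{3/2}$ and $J_2\sim\frac12t^2$ as $t\to0$.

We next show that $\Phi_U\le\frac98\Phi_L$ for $t\le\frac23$. This is equivalent to $t(1-t)J_2\le(\frac98-t)J_1^2$. The series

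$$
J_1/t^{3/2}=\tfrac23+\tfrac15t+\tfrac3{28}t^2+\tfrac5{72}t^3+\cdots
$$

has positive coefficients. Squaring it, and expanding $(1-t)J_2$, gives

$$
\frac{J_1^2}{t^3}\ge\frac49+\frac{4t}{15}+\frac{2t^2}{11}+\frac{2t^3}{15},\qquad
\frac{(1-t)J_2}{t^2}\le\frac12-\frac t6-\frac{t^2}{12}-\frac{t^3}{20}.
$$

Hence

$$
\frac{(\frac98-t)J_1^2-t(1-t)J_2}{t^3}\ge\frac t{45}+\frac{7t^2}{330}+\frac{t^3}{55}-\frac{2t^4}{15}.
$$

For $t\le\frac23$ the first three terms add up to at least $\frac3{20}t^4$, so the right side is positive.

Finally, $t_U(K)\le t_U(1)<\frac23$, and $\Phi_L(t)/t^2$ is increasing. Thus

$$
(t_L/t_U)^2\le\Phi_L(t_L)/\Phi_L(t_U)=\Phi_U(t_U)/\Phi_L(t_U)\le\tfrac98.\qquad\square
$$

### 5.1. Rounding the relaxation

**Proposition 4.** *Consider an instance over $(Q,A,B)$ with $K<\infty$, and let $(\mu,y,\Sigma)$ be optimal for (MC). Define $y^\alpha_i=1$ if $y_i>\alpha$, and $y_i^\alpha=0$ otherwise. For some $\alpha\in\{0,y_1,\dots,y_m\}\setminus\{1\}$, fixing the binary variables of (P) at $y^\alpha$ gives a convex quadratic program with value at most*

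$$
f_0+\rho_U(K)(\mathrm v^*-f_0).
$$

**Proof.** Put $\tau=\sqrt{\mathrm{tr}\,\Sigma}$. By (10) and scaling, there is a $\nu$ with $A\nu\ge\sigma$, $B\nu\le0$ and $\|\nu\|\le K\tau$. For $0\le\alpha<1$ let $x^\alpha=\mu+\beta(\alpha)\nu$.

We check that $(x^\alpha,y^\alpha)$ is feasible. First, $Bx^\alpha\le B\mu\le d$. If $y_i\le\alpha$, then (7) gives $r_i(\mu)\le\beta(\alpha)\sigma_i$, so $A_ix^\alpha\ge a_i$. If $y_i>\alpha$, then $A_ix^\alpha\ge A_i\mu\ge a_i-b_i$.

Let $t=t_U(K)$. Since $h\ge0$, we have $\int_0^th^Ty^\alpha\,d\alpha\le h^Ty$. Moreover,

$$
\begin{aligned}
\int_0^t\|x^\alpha\|^2d\alpha&\le t\|\mu\|^2+2KJ_1\|\mu\|\tau+K^2J_2\tau^2\\
&\le\|\mu\|^2+K^2\Big(J_2+\frac{J_1^2}{1-t}\Big)\tau^2=\|\mu\|^2+\tau^2.
\end{aligned}
$$

By Proposition 1, $\int_0^tf(x^\alpha,y^\alpha)\,d\alpha\le\mathrm v^*$. So some $\alpha\in[0,t]$ has $f(x^\alpha,y^\alpha)\le\mathrm v^*/t$. Lowering $\alpha$ to the nearest element of $\{0,y_1,\dots,y_m\}$ does not change $y^\alpha$. □

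The resulting algorithm solves one SDP and at most $m+1$ convex quadratic programs. It does not need to know $K$ or $\nu$.

The proof extends in two directions. A common threshold preserves constraints $y_i\le y_j$, so the guarantee also holds when one binary variable controls several inequalities. In addition, feasible points of the SDP of Cepeda et al. (2024) satisfy (7), so the guarantee holds for that relaxation too.

### 5.2. Instances with a large gap

**Proposition 5.** *Every triple satisfies $\Gamma\ge\rho_L(K)$. If $A$ has a single row, then $\Gamma\ge\rho_U(K)$.*

**Proof.** Fix a finite $K'$ with $0<K'<K$. By Proposition 2(b), there are $\Sigma\succeq0$ of trace one and $\lambda,\eta\ge0$ such that

$$
\lambda^T\sigma=1,\qquad g\triangleq A^T\lambda-B^T\eta,\qquad0<\|g\|<1/K'.
$$

(If $g=0$, increase $\lambda_1$ slightly and rescale.) The numbers $\pi_i=\lambda_i\sigma_i$ sum to one. Let $S=\{i\mid\pi_i>0\}$.

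*The instances.* Take $t\in(0,1)$ and $\omega>0$, and put $\bar\beta=\beta(t)$ and $\mu=\omega g/\|g\|$. Take also a continuous nonincreasing function $H$ on $[0,\infty)$ that vanishes on $[\bar\beta,\infty)$. We choose $t$, $\omega$ and $H$ below. For an integer $N\ge1$, put $\alpha_j=jt/N$ and $\beta_j=\beta(\alpha_j)$ for $j=0,\dots,N$.

The instance has $d=B\mu$ and the following on–off constraints:

- For every row $i$, the constraint $A_ix\ge A_i\mu$, with a large charge $\Lambda$.
- For $i\in S$ and $j=1,\dots,N$, the constraint $A_ix\ge A_i\mu+\beta_j\sigma_i$, with charge $\pi_i\big(H(\beta_{j-1})-H(\beta_j)\big)$.

All entries of $b$ equal one number that is at least $\max_{i,\,j\ge1}\beta_j\sigma_i/\alpha_j$. The instance is feasible, with $x=\mu$ and $y=e$.

*The bound.* Give the constraints of the first kind the value $y=0$, and give constraint $(i,j)$ the value $y=\alpha_j$. Together with $\mu$ and $\Sigma$, this is feasible for (MC), with equality in (7). Proposition 1 and summation by parts give

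$$
\mathrm v^*\le\omega^2+1+\frac tN\sum_{j=0}^{N-1}H(\beta_j)\ \xrightarrow[N\to\infty]{}\ V\triangleq\omega^2+1+\int_0^tH(\beta(\alpha))\,d\alpha.\tag{13}
$$

*The optimum.* Consider a feasible solution that pays no charge $\Lambda$. Then $A(x-\mu)\ge0$ and $B(x-\mu)\le0$. For $i\in S$ put $\zeta_i=A_i(x-\mu)/\sigma_i\ge0$, and let $\bar\zeta=\sum_{i\in S}\pi_i\zeta_i$. We have

$$
\|g\|(\|x\|-\omega)\ge g^T(x-\mu)\ge\lambda^TA(x-\mu)\ge\bar\zeta,
$$

so $\|x\|\ge\omega+K'\bar\zeta$.

The solution pays for every $(i,j)$ with $\beta_j>\zeta_i$. For each $i$, these charges telescope to at least $\pi_iH(\zeta_i)$. Thus, if $\Lambda$ is large enough,

$$
\mathrm v(\mathrm P)\ge W\triangleq\inf_{\zeta\ge0}\Big\{(\omega+K'\bar\zeta)^2+\sum_{i\in S}\pi_iH(\zeta_i)\Big\}.\tag{14}
$$

By (13) and (14), $\Gamma\ge W/V$.

*General $A$.* Choose

$$
t=t_L(K'),\quad M=J_1(t)/t,\quad\omega=\frac1{K'M},\quad E=\omega+K'M,\quad H(\zeta)=2K'E\,[\bar\beta-\zeta]^+.
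$$

Then $\sum_i\pi_iH(\zeta_i)\ge2K'E(\bar\beta-\bar\zeta)$, and $(\omega+K'\bar\zeta)^2\ge E^2+2K'E(\bar\zeta-M)$. Hence

$$
W\ge E^2+2K'E(\bar\beta-M).
$$

The equation $K'^2\Phi_L(t)=1$ says that $1+K'^2M^2=1/t$, which gives $\omega^2+1=tE^2$. Therefore

$$
V=tE^2+2K'Et(\bar\beta-M)\le tW,
$$

and $\Gamma\ge\rho_L(K')$.

*A single row.* Now $\bar\zeta=\zeta_1$. Choose

$$
t=t_U(K'),\quad\omega=\frac{K'J_1(t)}{1-t},\quad E=\omega+K'\bar\beta,\quad H(\zeta)=\big[E^2-(\omega+K'\zeta)^2\big]^+.
$$

Then $W\ge E^2$, and

$$
V=tE^2+1+(1-t)\omega^2-2K'J_1\omega-K'^2J_2=tE^2+1-K'^2\Phi_U(t)=tE^2.
$$

Hence $\Gamma\ge\rho_U(K')$. In both cases, let $K'$ increase to $K$. □

### 5.3. The worst-case ratio

**Theorem 1.** *For every triple $(Q,A,B)$, the worst-case ratio $\Gamma$ over fixed-charge instances satisfies the following.*

*(a) $\rho_L(K)\le\Gamma\le\rho_U(K)$. In particular, $\Gamma$ is finite if and only if some $\nu$ has $A\nu>0$ and $B\nu\le0$. In that case,*

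$$
\tfrac23K+\tfrac12\le\Gamma\le\tfrac1{\sqrt2}K+1\qquad\text{and}\qquad\Gamma\le\rho_U(K)\le\sqrt{9/8}\;\Gamma<1.061\,\Gamma.
$$

*(b) If $A$ has a single row, then $\Gamma=\rho_U(K)$.*

*(c) $\Gamma\ge\rho_U(1)\approx1.5406$, with equality for every acute triple.*

**Proof.** Parts (a) and (b) combine Propositions 2(a), 3, 4 and 5. For (c), restrict attention to instances that use only the first row of $A$. Part (b) and Proposition 2(a) then give $\Gamma\ge\rho_U(1)$. Equality for acute triples follows from (a) and Proposition 2(c). □

The next two examples show that neither end of the interval in (a) can be moved substantially.

**Example 3.** For any $K\ge1$, let $Q=I_2$, $A=(1,\sqrt{K^2-1})$ and $B=(0,1)$. The largest value of $\sigma_1$ is $K$, and the shortest feasible vector in (10) is $(\sigma_1,0)^T$. So this triple has parameter $K$, and $\Gamma=\rho_U(K)$.

**Example 4.** For $K>1$ and $n\ge K^2$, let $Q=I_n$, let $B$ be absent, and let

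$$
A=I-\frac{1-1/K}{n}\,ee^T.
$$

Proposition 2(d) shows that the parameter is at most $K$. The choice $\lambda=e$, $\Sigma=(I-ee^T/n)/(n-1)$ in Proposition 2(b) shows that it equals $K$. We claim that

$$
\Gamma\le\rho_L(K)+\frac1{\rho_L(K)-1}.
$$

Let $(\mu,y,\Sigma)$ be optimal for (MC). Put $t=t_L(K)$, $M_1=J_1(t)/t$ and $M_2=J_2(t)/t$. Draw an independent uniform threshold $\alpha_i\in[0,t]$ for each row, and use it to round all constraints with that normal. Set $x=\mu+A^{-1}p$, where $p_i=\beta(\alpha_i)\sigma_i$.

As in Proposition 4, this solution is feasible, and its expected charge is at most $h^Ty/t$. We have

$$
\|A^{-1}p\|^2=\|p\|^2+(K^2-1)(e^Tp)^2/n,\qquad\mathbb E(e^Tp)^2\le(nM_1^2+M_2)\|\sigma\|^2,
$$

and $\|\sigma\|^2\le\mathrm{tr}\,\Sigma$. Thus $\mathbb E\|A^{-1}p\|^2\le(K^2M_1^2+2M_2)\,\mathrm{tr}\,\Sigma$. By the triangle and Cauchy–Schwarz inequalities,

$$
\mathbb E\|x\|^2\le(1+K^2M_1^2+2M_2)(\|\mu\|^2+\mathrm{tr}\,\Sigma).
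$$

The claim follows from $1+K^2M_1^2=1/t$ and $2M_2\le t/(1-t)$.

Examples 3 and 4 have the same parameter $K$, and the quotient of their ratios tends to $\sqrt{9/8}$ as $K\to\infty$. Hence $K$ cannot determine $\Gamma$ within a smaller uniform factor.

We finish this section by measuring what the additional parameters of Wu et al. (2019) achieve.

**Proposition 6.** *For every triple $(Q,A,B)$, the best bound from the subfamily (5) has worst-case ratio at least $K^2/2$, even on instances with $c=0$. The continuous relaxation of (P) has infinite worst-case ratio.*

**Proof.** Let $0<K'<K$, and choose $\Sigma$ for which the minimum in (10) exceeds $K'$. Use each row once, with

$$
a_i=\sigma_i/\sqrt2,\qquad h_i=K'^2/2,\qquad d=0,
$$

and a common large value of $b_i$. A feasible solution either pays a charge or has $\|x\|\ge K'/\sqrt2$. So $\mathrm v(\mathrm P)\ge K'^2/2$.

Consider the relaxed point $x=0$, $z=0$, $y_i=a_i/b_i$. There $f=h^Ty$, which tends to $0$ as $b$ grows. This proves the second statement.

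Under (5), convexity implies $\theta\ge0$, and

$$
q_i=\theta_ia_i^2(1-y_i)(2-y_i)\le\theta_i\sigma_i^2.
$$

Apply (9) with $k_i=1/a_i$ if $a_i>0$, and $k_i=0$ otherwise. This gives $\sum_i\theta_i\sigma_i^2\le1$. The bound is therefore at most $1+h^Ty$, which tends to $1$. □

## 6. Random constraints

Wu et al. (2019) test their reformulation on random matrices with $m=n/2$. We now determine how $\Gamma$ depends on $m/n$ in a Gaussian model. Only the normals are random, and the remaining data are still worst-case. The threshold below is the classical one for random half-spaces (Cover, 1965; Wendel, 1962), and the margin estimate in the proof goes back to Gardner (1988).

**Theorem 2.** *Let $Q=I$, let $B$ be absent, and let the $m\times n$ matrix $A$ have independent standard normal entries. Suppose that $n\to\infty$ and $m/n\to\delta>0$. Then the following statements hold with probability tending to one.*

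*(a) If $\delta<2$, then $\dfrac1{2-\delta}\le\Gamma\le\dfrac9{2-\delta}$.*

*(b) If $\delta>2$, then $\Gamma=\infty$.*

**Proof.** We use Gordon's (1988) inequality. Let $S$ and $T$ be compact sets of unit vectors, and let $\psi$ be continuous. Let the matrix $Z$ and the vectors $g,g'$ have independent standard normal entries. Then

$$
\mathbb E\min_{p\in S}\max_{p'\in T}\big(p^TZp'+\psi(p,p')\big)\ge\mathbb E\min_{p\in S}\max_{p'\in T}\big(g^Tp+g'^Tp'+\psi(p,p')\big).
$$

The min–max on the left is a 1-Lipschitz function of $Z$. By Gaussian concentration, it lies within $o(\sqrt n)$ of its mean with probability tending to one. All estimates below hold in this sense. Let $\Delta$ be the set of nonnegative unit vectors in $\mathbb R^m$.

Take $S=\Delta$, let $T$ be the unit sphere of $\mathbb R^n$, and let $\psi=0$. This gives

$$
\min_{\lambda\in\Delta}\|A^T\lambda\|\ge\sqrt n-\sqrt{m/2}-o(\sqrt n).
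$$

We also have the standard bound $\|A\|\le\sqrt n+\sqrt m+o(\sqrt n)$. For $\delta<2$, Proposition 2(d) yields

$$
K\le\frac{1+\sqrt\delta}{1-\sqrt{\delta/2}}+o(1)\le\frac{4(1+\sqrt2)}{2-\delta}+o(1).
$$

By Theorem 1, $\Gamma\le(6+2\sqrt2)/(2-\delta)+o(1)$. This proves the upper bound in (a).

Now exchange $S$ and $T$. For a fixed $\kappa\ge0$ and a standard normal variable $g_0$, we obtain

$$
\min_{\|\nu\|=1}\max_{\lambda\in\Delta}\lambda^T(\kappa e-A\nu)\ge\sqrt{m\,\mathbb E([\kappa+g_0]^+)^2}-\sqrt n-o(\sqrt n).
$$

Moreover, $\mathbb E([\kappa+g_0]^+)^2\ge\frac12+\kappa\sqrt{2/\pi}$. So no unit vector satisfies $A\nu\ge\kappa e$ whenever

$$
\delta\big(\tfrac12+\kappa\sqrt{2/\pi}\big)>1.\tag{15}
$$

If $\delta>2$, then (15) holds with $\kappa=0$, and (b) follows from Theorem 1(a).

If $\delta<2$, then (15) holds with $\kappa=2(2-\delta)/(3\delta)$, because $\sqrt{2/\pi}>\frac34$. For $\Sigma=I/n$ we have $\min_i\sigma_i=1-o(1)$. Every $\nu$ with $A\nu\ge\sigma$ therefore has $\|\nu\|\ge1/\kappa-o(1)$, so $K\ge1/\kappa-o(1)$. Theorem 1 gives

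$$
\Gamma\ge\frac\delta{2-\delta}+\frac12-o(1)=\frac{1+\delta/2}{2-\delta}-o(1),
$$

which proves the lower bound in (a). □

## 7. Conclusions

For fixed-charge problems, we have determined the worst-case ratio of the on–off QCR bound to within 6.1% for every choice of Hessian and constraint normals. For acute normals we have determined it exactly. The ratio is governed by the price $K$ of moving into all the half-spaces at once. It is linear in $K$ for the reformulation of Wu et al. (2019), and at least quadratic in $K$ for that of Hsia et al. (2014).

The results have three limits. They do not cover general side constraints with $D\ne0$, such as a chance constraint or those in the test problems of Wu et al. (2019). The lower bounds in Proposition 5 use repeated normals and large $b$, so a particular instance may have a much smaller gap. We also give no algorithm for computing $K$, although the rounding procedure does not need one.

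For acute instances, the best factor achievable in polynomial time is at most $1.541$ and, under the Unique Games Conjecture and P ≠ NP, at least $8/7$. Its exact value remains open.
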